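\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\def\sS{\mathsf{S}}
\def\sI{\mathsf{I}}
\def\sR{\mathsf{R}}
\def\E{\mathbb{E}}
\def\cV{\mathcal{V}}
\def\ha{\hat\alpha}
\def\uS{\underline{S}}
\def\uI{\underline{I}}
\def\eps{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{\LARGE\bf Unique Implementation by Feedback on Every Finite Horizon\\ in a Stackelberg Mean Field Game for SIR Epidemic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A government that announces an epidemic policy needs to know how the population will respond. In the budget-constrained Stackelberg mean field game of Liu and Dayan{\i}kl{\i}, the response is unique on short horizons. We show that it need not be unique on long ones. For permanent immunity and every finite horizon, we prove that a government able to commit to feedback can remove this ambiguity at no cost. Given any policy and any one of its equilibria, we construct an explicit Lipschitz rule under which that equilibrium is the only one. The rule uses no transfers, respects the bounds on the guidelines, and agrees with the policy along the equilibrium. With $N$ agents, every closed-loop $\eps$-Nash equilibrium under the rule is within $O(\sqrt{\eps+1/N})$ of the target. A government that observes only its own budget can achieve the same bound. For Lipschitz government costs, the best-case and worst-case $N$-agent Stackelberg values both converge at this rate to the best-case mean field value with public lotteries. If immunity wanes at any positive rate, convergence of the best-case value fails for some cost.
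\end{abstract}

\section{Introduction}
The effect of a distancing guideline depends on what people expect. Those who expect to be infected anyway take few precautions, and their behavior changes the later course of the epidemic. One announcement may therefore be compatible with several outcomes. A government that has computed its preferred outcome must still find a way to bring it about.

Mean field games (MFGs)~\cite{LL,HMC} describe this interaction in large populations. For contact rate control in the SIR model, Elie, Hubert and Turinici~\cite{EHT} prove that an equilibrium exists and point out that the usual uniqueness arguments do not seem to apply. Uniqueness has since been proved for an SI game~\cite{OR}, and for finite-state games with non-separable Hamiltonians under monotonicity conditions~\cite{CDF}. These results do not cover an SIR game under arbitrary time-dependent guidelines.

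Stackelberg MFGs~\cite{EMP,CW} add a principal who optimizes the policy. Multiple equilibria are usually handled by assumption. In~\cite{ACDL,DL}, a policy is admissible only if its equilibrium is unique. Djete~\cite{Dj} proves convergence of $N$-agent contracting problems when the principal may choose the equilibrium. Bergault, Cardaliaguet and Rainer~\cite{BCR} treat the worst equilibrium, for open-loop agents under Lasry--Lions monotonicity. Approximation rates for diffusion models appear in~\cite{BHWY}. Liu and Dayan{\i}kl{\i}~\cite{LD} introduce the epidemic model studied here, in which the principal manages a budget. Their well-posedness results require a short horizon.

We make three contributions. The first two hold for permanent immunity and every finite horizon.
\begin{enumerate}
\item Every equilibrium of every policy is the \emph{unique} equilibrium under an explicit feedback rule, and it is Lipschitz stable (Theorem~\ref{thm:main}). A principal who can commit to feedback therefore need not be granted the choice of equilibrium: she can enforce it.
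\item For Lipschitz costs, the $N$-agent Stackelberg value converges at rate $N^{-1/2}$ to the mean field value with public lotteries. This holds whether the agents play the best or the worst closed-loop Nash equilibrium, and even if the principal sees only her budget (Theorem~\ref{thm:N}).
\item Without feedback the first result fails on long horizons. With waning immunity the second fails for the best equilibrium (Propositions~\ref{prop:open} and~\ref{prop:wane}).
\end{enumerate}

The closest work is~\cite{LD}. We keep its agents, instruments and budget, and let the principal react to what she observes. Along the equilibrium our rule equals an open-loop policy. The control problem of~\cite{LD}, whose states are the density flow, the value function and the budget, thus describes enforceable outcomes on every horizon.

Using off-path policy to exclude unwanted equilibria is an idea from macroeconomics~\cite{Ba,ACK}. In MFGs, \cite{CDDL} steers equilibria by redesigning the agents' costs. Here the principal has only bounded guidelines, and the target may already lie at their bounds. Our main tool is an inequality that survives this saturation. It combines the pairing of Lasry and Lions~\cite{LL} with the Volterra function familiar from epidemic stability theory~\cite{KW}.

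Section~\ref{sec:model} sets up the games and Section~\ref{sec:main} proves the main results. Section~\ref{sec:ex} gives the two counterexamples, and Section~\ref{sec:con} lists open questions. The appendix proves a lemma on finite populations.

\section{Model Formulation}\label{sec:model}
Public information is a filtered probability space satisfying the usual conditions, and all processes are progressively measurable. The deterministic model of~\cite{LD} corresponds to the trivial filtration. A \emph{scenario tree} is a filtration generated by finitely many finite-valued signals, revealed at fixed dates. It represents public lotteries. For a horizon $T>0$ we write
\[
\|x\|^2=\E\int_0^T|x_t|^2dt,\qquad \|x\|_*^2=\E\sup_{t\le T}|x_t|^2 .
\]
The constant $C$ may change from line to line. It depends only on the model data, including $T$, and never on the policy, the probability space, $N$ or $\eps$.

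\subsection{Minor Agent's Game}
A policy consists of guidelines $\lambda^e_t\in[0,1]$ for the states $e\in\{\sS,\sI,\sR\}$ and a vaccination rate $v_t\in[0,V]$. We abbreviate
\[
a=\lambda^\sS,\qquad b=\lambda^\sI,\qquad \theta=(a,b,\lambda^\sR,v).
\]
An agent in state $X_t$ chooses a socialization level $\alpha_t\in[0,1]$ and pays
\begin{equation}\label{eq:agent}
\E\int_0^T\big[(\lambda_t^{X_t}-\alpha_t)^2+c\,\mathbf 1_{\{X_t=\sI\}}\big]dt .
\end{equation}
She moves from $\sS$ to $\sI$ at rate $\beta\alpha_tZ_t$, from $\sS$ to $\sR$ at rate $v_t$, and from $\sI$ to $\sR$ at rate $\gamma$. Here $\beta,\gamma,c>0$, and $Z_t$ is the aggregate socialization of the infected. The model of~\cite{LD} also allows a move from $\sR$ to $\sS$ at rate $\eta$. \emph{We take $\eta=0$, as in the experiments of~\cite{LD}, except in Section~\ref{sec:wane}.} The initial distribution $p_0=(S_0,I_0,R_0)$ has $S_0,I_0>0$.

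Infected and recovered agents cannot affect their own transitions, so they follow the guidelines. Their values are $U_t=\frac c\gamma(1-e^{-\gamma(T-t)})$ and $0$, respectively. Put
\[
h(a,w)=\min_{x\in[0,1]}\{(a-x)^2+xw\}.
\]
For $w\ge0$ the minimizer is $\hat x=(a-w/2)^+$, we have $h(a,w)=a^2-\hat x^2$, and
\begin{equation}\label{eq:regret}
(a-x)^2+xw-h(a,w)\ge(x-\hat x)^2,\quad x\in[0,1].
\end{equation}
The value $u$ of a susceptible agent solves
\begin{equation}\label{eq:bsde}
\begin{aligned}
u_t&=\E\Big[\int_t^Tg_\tau\,d\tau\,\Big|\,\mathcal F_t\Big],\\
g&=h\big(a,\beta Z(U-u)\big)-vu .
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:basic}
Given $\theta$ and a $[0,1]$-valued process $Z$, equation~\eqref{eq:bsde} has a unique bounded solution. It satisfies $0\le u\le U$ and $du=-g\,dt+dM$, where $M$ is a martingale bounded by $C$. The a.e.\ unique best response is
\begin{equation}\label{eq:br}
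\ha=\big(a-\tfrac12\beta Z(U-u)\big)^+ .
\end{equation}
The map $(\theta,Z)\mapsto(u,\ha)$ is $C$-Lipschitz for $\|\cdot\|$. Adding a process $\rho$ to $g$ changes $u$ by at most $C\|\rho\|$ in this norm.
\end{proposition}
\begin{proof}
The function $h$ is Lipschitz, so Picard iteration and Gr\"onwall's inequality give existence, uniqueness and the estimates. Since $h(a,0)=0$, the process $U-u$ solves a linear backward equation with a bounded coefficient, terminal value $0$ and source $-\dot U+vU\ge0$. Hence $u\le U$. Then $h\ge0$, which gives $u\ge0$.

An agent using $\alpha$ is still susceptible at $t$ with conditional probability $P_t=\exp(-\int_0^t(\beta\alpha Z+v))>0$. By the product rule for $Pu$, her cost is $\E u_0$ plus the $P$-weighted expected integral of the left side of~\eqref{eq:regret}, with $x=\alpha$ and $w=\beta Z(U-u)$. This identifies the best response.
\end{proof}

A \emph{profile} $(\theta,\alpha)$ is a policy together with a socialization level for the susceptible population. Its flow $p=(S,I,R)$ starts at $p_0$ and solves
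\begin{equation}\label{eq:flow}
\begin{aligned}
\dot S&=-y-vS,& \dot I&=y-\gamma I,\\
y&=\beta\alpha ZS,& Z&=bI,
\end{aligned}
\end{equation}
with $R=1-S-I$. Every flow satisfies
\[
S\ge\uS:=S_0e^{-(\beta+V)T},\qquad I\ge\uI:=I_0e^{-\gamma T}.
\]

\begin{definition}
The \emph{defect} of a profile is $d(\theta,\alpha)=\|\alpha-\ha\|$, where $\ha$ is the best response to $(\theta,Z)$. If the defect is zero, $\alpha$ is a mean field Nash equilibrium (MFNE) for $\theta$, and we call $(\theta,\alpha)$ a \emph{plan}.
\end{definition}

\subsection{The Principal's Problem}
As in~\cite{LD}, the budget starts at a given $B_0$ and follows
\begin{equation}\label{eq:budget}
\dot B_t=-\sum_em^e(1-\lambda^e_t)p^e_t-m^vv_tS_t,
\end{equation}
with $m^e,m^v>0$. The principal pays
\begin{equation}\label{eq:J}
J=\E\Big[\int_0^T\ell(t,\theta_t,p_t)\,dt+\Psi(B_T)\Big].
\end{equation}
We assume a \emph{Lipschitz cost}: $\ell$ is bounded, measurable and Lipschitz in $(\theta,p)$ uniformly in $t$, and $\Psi$ is locally Lipschitz. The quadratic costs of~\cite{LD} qualify. By Gr\"onwall's inequality and Proposition~\ref{prop:basic}, the flow (in $\|\cdot\|_*$), the defect and $J$ are $C$-Lipschitz functions of the profile (in $\|\cdot\|$).

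Let $\cV_{\rm det}$ be the infimum of $J$ over deterministic plans. This is the value of the control problem in~\cite{LD}. Let $\cV\le\cV_{\rm det}$ be the infimum over plans on scenario trees. Both values let the principal choose the equilibrium.

\begin{definition}
A \emph{feedback rule} assigns a policy value $\phi_t(p')$ to each distribution $p'$, using the public information at time $t$. An \emph{equilibrium under $\phi$} is a plan $(\theta',\alpha')$ whose flow satisfies $\theta'_t=\phi_t(p'_t)$ a.e.
\end{definition}
The principal commits to her rule at time $0$, just as she commits to her open-loop policy in~\cite{LD}.

\subsection{The Game with $N$ Agents}
There are now $N$ agents with states $X^i$ and empirical distribution $p^N$. The initial states are deterministic, and $p_0^N$ is within $N^{-1/2}$ of $p_0$ in each coordinate. The rates and costs are as above, with $Z$ replaced by
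\[
Z^N_t=\frac1N\sum_j\alpha^j_t\mathbf 1_{\{X^j_{t-}=\sI\}} .
\]
The principal chooses a scenario tree. Given the earlier signals, each signal is drawn independently of the agents' past. A \emph{history} records the signals and all health transitions.

An $N$-agent rule specifies the policy as a predictable function of the history. A strategy specifies $\alpha^i$ in the same way. Strategies need not be symmetric, Markovian or continuous. They form an \emph{$\eps$-Nash equilibrium} if no agent can lower~\eqref{eq:agent} by more than $\eps\ge0$ through a unilateral change.

Let $\theta^N$ be the realized policy, and let $J^N$ be given by~\eqref{eq:budget}--\eqref{eq:J} with $(\theta^N,p^N)$. The best-case and worst-case values are
\[
\cV^-_{N,\eps}=\inf_{\text{rules}}\ \inf_{\eps\text{-Nash}}J^N,\qquad
\cV^+_{N,\eps}=\inf_{\text{rules}}\ \sup_{\eps\text{-Nash}}J^N .
\]
We put $e_N=\sqrt{\eps+1/N}$.

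\section{Main Theoretical Results}\label{sec:main}
We first explain the difficulty. Suppose the principal plans for prevalence $I_t$ and observes $I'$. If she could always set $b'=Z_t/I'$, the agents would face the planned risk, and their response would be unique. But this guideline may exceed $1$. She can suppress an epidemic that is too large, while her means of sustaining one that is too small are limited. She must still prevent the expectation of a milder epidemic from fulfilling itself.

Fix a profile $(\theta,\alpha)$ with flow $p$, and set
\[
K=\frac{16\beta T^2e^{4\beta T}}{\uS\,\uI^3}.
\]
For an observation $(S',I')\in[0,1]\times[\uI,1]$, let
\[
q=\Big(\frac{I_t}{I'}-1\Big)^+,\qquad s=\frac1{1+b_tq}.
\]
The \emph{rule of the profile} is $\phi_t(p')=(a',b',\lambda^\sR_t,v_t)$, where
\begin{equation}\label{eq:rule}
\begin{aligned}
b'&=sZ_t/I',\\
a'&=\Big(1-s(1-a_t)-K\beta sZ_t\,(S_t-S')^+\Big)^+ .
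\end{aligned}
\end{equation}
An observation $I'<\uI$, which can occur only in finite populations, is replaced by $\uI$.

When $I'\ge I_t$, we have $s=1$, and the rule holds the risk at its planned level. When $I'<I_t$, we have $1-b'=s(1-b_t)$, so both restrictions are scaled down by the factor $s$. The term with $K$ tightens the guideline when fewer people remain susceptible than planned. In all cases $a',b'\in[0,1]$. Moreover, $\phi_t$ is $C$-Lipschitz and $\phi_t(p_t)=\theta_t$.

\begin{theorem}\label{thm:main}
Let $\eta=0$, let $T>0$, and fix any filtered probability space.

(i) Every plan is the only equilibrium under its rule, up to null sets.

(ii) If $\phi$ is the rule of a profile $(\theta,\alpha)$, then every profile $(\theta',\alpha')$ satisfies
\begin{multline*}
\|\theta'-\theta\|+\|\alpha'-\alpha\|+\|p'-p\|_*\\
\le C\big(d(\theta,\alpha)+d(\theta',\alpha')+\|\theta'-\phi(p')\|\big).
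\end{multline*}
\end{theorem}

In particular, the infimum of $J$ over deterministic rules that have a unique equilibrium is $\cV_{\rm det}$, on every horizon. A deterministic plan is a plan in every filtration, so its rule also prevents coordination on extraneous public signals. The theorem covers plans adapted to a noisy budget as well, a setting proposed in~\cite{LD}.

For the proof, consider two profiles with $\theta'=\phi(p')$. Primes mark the quantities of the second. Define
\begin{gather*}
A=S'-S,\qquad W=u-u',\qquad r=I'/I,\\
\Delta=|A|+|I'-I|,\qquad \rho=|\alpha-\ha|+|\alpha'-\ha'|.
\end{gather*}
Let $\Lambda(r)=(r-1-\log r)\mathbf 1_{\{r<1\}}$ and $A^-=\max(-A,0)$. The functional we use is
\[
F=AW-\frac2\beta\Lambda(r)-K(A^-)^2 .
\]

\begin{lemma}\label{lem:key}
We have $dF=f\,dt+A\,d(M-M')$, where
\[
f\ge(S+S')(\ha-\ha')^2-\frac{4q^2}{\beta KI}-C\rho\,(|W|+\Delta).
\]
\end{lemma}
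\begin{proof}
Put $\sigma=1-s$. The definition of the rule gives
\begin{equation}\label{eq:s}
Z'=sZ,\qquad \sigma=sbq,\qquad 0\le\sigma\le(1-r)^+ .
\end{equation}
Write $h=a^2-\ha^2$ and $h'=a'^2-\ha'^2$ for the two Hamiltonians in~\eqref{eq:bsde}.

\textbf{Step 1. The drift.} We have $\dot A=y-y'-vA$ and $\dot r=(y'-ry)/I$. The drift of $W$ is $h'-h+vW$. The function $\Lambda$ is $C^1$, and its derivative at $r$ is $-q$. Since $A$ is absolutely continuous, the product rule gives
\begin{align*}
f&=(y-y')G+A(h'-h)+\frac{2q(1-r)}{\beta I}\,y+2Kv(A^-)^2,\\
G&=W+2KA^--\frac{2q}{\beta I}.
\end{align*}
Drop the last term of $f$, which is nonnegative. Replace $y$ and $y'$ by $\beta Z\ha S$ and $\beta sZ\ha'S'$, and call the result $\hat f$. Since $q\le\Delta/\uI$, we have $f\ge\hat f-C\rho(|W|+\Delta)$.

\textbf{Step 2. Completing the square.} Let $\nu=K\beta sZA^-$ and
\begin{align*}
\xi&=a-\tfrac12\beta Z(U-u),\\
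\xi'&=1-s(1-a)-\nu-\tfrac12\beta sZ(U-u').
\end{align*}
Then $\ha=\xi^+$, and $\ha'=(\xi')^+$ because $u'\le U$. The factor $s$ was chosen so that
\[
\tfrac12\beta sZG=\tfrac12\beta sZW+\nu-\sigma=s\xi-\xi'.
\]
The first term of $\hat f$ is therefore
\[
\frac2s(\ha S-s\ha'S')(s\xi-\xi')\ge\frac2s(\ha S-s\ha'S')(s\ha-\ha').
\]
The inequality follows on expanding, since $\ha\xi=\ha^2$, $\ha'\xi'=\ha'^2$, $\xi\le\ha$ and $\xi'\le\ha'$. By~\eqref{eq:s}, the third term of $\hat f$ is $2bq(1-r)\ha S\ge2\sigma^2\ha S/s$. Add the three terms and use
\[
S/s+sS'=S+S'+\sigma^2S/s-\sigma A .
\]
This yields
\begin{equation}\label{eq:square}
\hat f\ge(S+S')(\ha-\ha')^2+\frac{2\sigma^2}{s}S\ha(1-\ha')+A\Gamma,
\end{equation}
where $\Gamma=a'^2-a^2+2\sigma\ha\ha'$. The middle term is nonnegative.

\textbf{Step 3. The remainder.} Recall that $a'=(a+\sigma(1-a)-\nu)^+$, $\ha\le a$ and $\ha'\le a'$. There are three cases.

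If $A\ge0$, then $\nu=0$ and $a'\ge a$, so $A\Gamma\ge0$.

If $A<0$ and $\nu\ge2\sigma$, then either $a'=\ha'=0$ or $a'\le a-\sigma$. In the first situation $\Gamma=-a^2$. In the second, $\Gamma\le-\sigma(a+a')+2\sigma aa'\le0$. Again $A\Gamma\ge0$.

If $A<0$ and $\nu<2\sigma$, then $K\beta sbIA^-<2sbq$, so $A^-<2q/(\beta KI)$. Also $\Gamma\le2\sigma(1-a)+2\sigma a\le2q$. Hence $A\Gamma\ge-4q^2/(\beta KI)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A plan is an equilibrium under its rule because $\phi(p)=\theta$. Thus (ii) implies (i).

Assume first that $\theta'=\phi(p')$. Let $Y=\|\alpha-\alpha'\|$, and let $\delta$ be the sum of the two defects. By~\eqref{eq:s}, $|Z-Z'|\le|I-I'|$. Therefore
\[
\dot\Delta\le2|y-y'|\le2\beta\big(|\alpha-\alpha'|+\Delta\big),
\]
and Gr\"onwall's inequality gives
\begin{equation}\label{eq:gron}
\|\Delta\|_*^2\le4\beta^2Te^{4\beta T}\,Y^2 .
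\end{equation}
This bound does not involve $K$. By the choice of $K$,
\[
\E\int_0^T\frac{4q^2}{\beta KI}\,dt\le\frac{4T}{\beta K\uI^3}\|\Delta\|_*^2\le\uS\,Y^2 .
\]
The Lipschitz property of $\phi$ and Proposition~\ref{prop:basic} give $\|\theta'-\theta\|+\|W\|\le CY$. The triangle inequality gives $\|\rho\|\le\delta$ and $\|\ha-\ha'\|^2\ge Y^2-2\delta Y$.

We have $F_0=0$, and $F_T\le0$ because $W_T=0$. The stochastic integral in Lemma~\ref{lem:key} has mean zero, since $A$, $M$ and $M'$ are bounded. Hence
\[
0\ge\E F_T\ge2\uS\,(Y^2-2\delta Y)-\uS\,Y^2-C\delta Y .
\]
It follows that $Y\le C\delta$. Together with~\eqref{eq:gron}, this proves (ii) in the present case.

In general, let $p''$ solve~\eqref{eq:flow} with socialization $\alpha'$ and policy $\theta''=\phi(p'')$. This is a Lipschitz differential equation. Gr\"onwall's inequality gives
\[
\|p''-p'\|_*+\|\theta''-\theta'\|\le C\|\theta'-\phi(p')\|.
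\]
The defect is Lipschitz, so it suffices to apply the first case to $(\theta'',\alpha')$.
\end{proof}

Part (ii) allows the reference profile to have a defect. The rule can therefore turn an approximate equilibrium into an exact equilibrium of a nearby policy.

\begin{proposition}\label{prop:repair}
Let $\eta=0$. Every profile on a scenario tree is within $Cd(\theta,\alpha)$, in $\|\cdot\|$, of a plan on the same tree. For a Lipschitz cost, every profile on any filtered probability space satisfies
\begin{equation}\label{eq:pen}
J(\theta,\alpha)\ge\cV-Cd(\theta,\alpha).
\end{equation}
\end{proposition}
\begin{proof}
On a tree, let $\phi$ be the rule of the profile. Map a $[0,1]$-valued process $\alpha'$ to its flow $p'$ under $\phi$, and then to the best response $\ha'$. The first map is continuous into $\|\cdot\|_*$. Its range is relatively compact by the Arzel\`a--Ascoli theorem, since there are finitely many scenarios. The second map is Lipschitz. Schauder's theorem gives an equilibrium under $\phi$. By Theorem~\ref{thm:main}(ii), it is within $Cd(\theta,\alpha)$ of the profile. This also proves~\eqref{eq:pen} on trees.

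For a general filtration we discretize the public information, an idea used in~\cite{CDL,BCR}. Choose adapted, finite-valued step processes $(\theta^n,\alpha^n,w^n)$ on deterministic grids that converge to $(\theta,\alpha,u)$ in $\|\cdot\|$, with each $(\theta^n,\alpha^n)$ a profile. They generate a scenario tree $(\mathcal G^n_t)$. The map $(\Pi_nx)_t=\E[x_t\mid\mathcal G^n_t]$ is an orthogonal projection, so $\|\Pi_nu-u\|\le\|w^n-u\|\to0$. Also $Z^n\to Z$, and
\[
(\Pi_nu)_t=\E\Big[\int_t^T(\Pi_ng)_\tau\,d\tau\,\Big|\,\mathcal G^n_t\Big].
\]
Let $g^n$ be the integrand in~\eqref{eq:bsde} evaluated at $(\theta^n,Z^n,\Pi_nu)$. It is adapted to the tree, so $\|\Pi_ng-g^n\|\le\|g-g^n\|\to0$. By Proposition~\ref{prop:basic}, the value $u^n$ computed on the tree satisfies $\|u^n-\Pi_nu\|\to0$. The defects and costs of the tree profiles thus converge to those of $(\theta,\alpha)$, and~\eqref{eq:pen} follows.
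\end{proof}

On the trivial tree, this shows that $\cV_{\rm det}$ is the infimum of $J+Cd$ over all deterministic profiles. A finite penalty thus removes the equilibrium constraint exactly; compare the penalty method of~\cite{DL}.

We turn to finite populations. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:N}
Let $\eta=0$. Every $N$-agent rule has a Nash equilibrium. For every rule and every $\eps$-Nash equilibrium, there is a process $\alpha'$ in the filtration of the game such that the profile $(\theta^N,\alpha')$ and its flow $p'$ satisfy
\[
d(\theta^N,\alpha')+\|p'-p^N\|_*\le Ce_N .
\]
\end{lemma}

\begin{theorem}\label{thm:N}
Let $\eta=0$, $T>0$, $N\ge1$ and $\eps\ge0$.

(i) Take a plan on a scenario tree, with flow $p$ and rule $\phi$. Under $\theta^N_t=\phi_t(p^N_{t-})$, every $\eps$-Nash equilibrium satisfies
\begin{equation}\label{eq:rate}
\|\theta^N-\theta\|+\|p^N-p\|_*\le C\sqrt{\eps+1/N}.
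\end{equation}

(ii) The same bound holds under a rule, depending on $N$, that uses only the signals and the past of the budget.

(iii) For every Lipschitz cost,
\[
|\cV^-_{N,\eps}-\cV|+|\cV^+_{N,\eps}-\cV|\le C\sqrt{\eps+1/N}.
\]
This remains true if all rules are restricted to the information in (ii).
\end{theorem}
\begin{proof}
(i) Martingales of the tree remain martingales in the filtration of the game, so the plan remains a plan there. Take $(\theta^N,\alpha')$ and $p'$ from Lemma~\ref{lem:N}. Since $\phi$ is Lipschitz, $\|\theta^N-\phi(p')\|\le Ce_N$. Theorem~\ref{thm:main}(ii) now gives~\eqref{eq:rate}.

(ii) Divide $[0,T]$ into $n=N+1$ equal periods, and start each with two windows of length $T/n^3$. Use the policy $(0,1,1,0)$ in the first window and $(1,0,1,0)$ in the second. By~\eqref{eq:budget}, the amounts spent reveal the average $\tilde S$ of $S^N$ over the first window and the average $\tilde I$ of $I^N$ over the second. For the rest of the period, apply~\eqref{eq:rule} to $(\tilde S,\tilde I)$.

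The flow $p'$ of Lemma~\ref{lem:N} is Lipschitz in time. Hence $(\tilde S,\tilde I)$ differs from $(S'_t,I'_t)$ by at most $C/n+C\sup_t|p^N_t-p'_t|$ throughout the period. The windows have total length $2T/n^2$. Thus $\|\theta^N-\phi(p')\|\le Ce_N$ again, and we conclude as before.

(iii) For any rule and any $\eps$-Nash equilibrium, Lemma~\ref{lem:N} and~\eqref{eq:pen} give
\[
J^N\ge J(\theta^N,\alpha')-Ce_N\ge\cV-Ce_N .
\]
By (ii), $\cV^+_{N,\eps}\le J(\theta,\alpha)+Ce_N$ for every plan on a tree. The constant does not depend on the plan, so $\cV^+_{N,\eps}\le\cV+Ce_N$. Finally, $\cV^-_{N,\eps}\le\cV^+_{N,\eps}$ because equilibria exist.
\end{proof}

The order $N^{-1/2}$ in~\eqref{eq:rate} cannot be improved. The martingale part of $R^N_T$ has variance at least $I^N_0(1-e^{-\gamma T})/N$, and its $L^2$ norm is at most $C$ times the left side of~\eqref{eq:rate}.

\section{Study of the Assumptions}\label{sec:ex}
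\subsection{Open-Loop Policies}
We show that the short-horizon uniqueness result of~\cite{LD} does not extend to long horizons, and that this can be costly to a principal without feedback. Policies and equilibria in this subsection are deterministic.

\begin{proposition}\label{prop:open}
Let $\eta=0$ and $\beta S_0>\gamma$. For every sufficiently large $T$, there is a piecewise constant policy $\theta^*$ such that all policies near $\theta^*$ in $\|\cdot\|$ have at least three MFNE. Moreover, for some Lipschitz cost,
\[
\cV_{\rm det}=0<\inf_\theta\ \sup_{\alpha\text{ MFNE for }\theta}J(\theta,\alpha).
\]
\end{proposition}
\begin{proof}
\textbf{Step 1. Shooting.} Starting from $u_0=z$, solve~\eqref{eq:flow} forward together with
\[
\dot u=-h(a,\beta ZD)+vu,\qquad \alpha=(a-\beta ZD/2)^+,
\]
where $D=(U-u^+)^+$. If $u_T=0$, then $0\le u\le U$ throughout, so the solution is an MFNE. Different values of $z$ give different MFNE, because $(\theta,\alpha)$ determines $u$. The terminal value $u_T$ is continuous in $(z,\theta)$.

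Take $a=\lambda^\sR=1$ and $v=0$, and for now replace $U_t$ by $\bar U=c/\gamma$. Put $x=\log(S_0/S)$, so that $\dot x=\beta\alpha Z$. Then
\begin{equation}\label{eq:harm}
D\dot x\le-\dot u\le\beta\bar UZ .
\end{equation}
Fix $x_*\in(0,1)$ with $\beta S_0e^{-x_*}>\gamma$. We follow two solutions under the same policy, started from $z_1=\bar Ux_*/8$ and $z_2=\bar Ux_*/4$. Both have $D\ge\bar U/2$ at all times.

\textbf{Step 2. A wave in only one solution.} Let $\{j,k\}=\{1,2\}$, and suppose that at some time $x^j<x^k$ and $x^j<\bar x\le x_*$. Set $b=0$ for a time $L$, and then $b=1$ until $x^j=\bar x$. We claim that this ends in finite time, and that the changes in $x^k$ and $u^k$ tend to $0$ as $L\to\infty$.

Using the values of $S^j$ and $S^k$ at the start, choose
\[
(\beta S^k-\gamma)^+<\mu'<\mu<\beta S^j-\gamma .
\]
While $I^j\le\iota$, we have $\alpha^j\ge\underline\alpha:=1-\beta\bar U\iota/2$. Choose $\iota>0$ so small that
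\[
\beta\underline\alpha S^je^{-\beta\iota/\mu}>\gamma+\mu,\qquad \beta\underline\alpha S_0e^{-x_*}>\gamma .
\]
After the pause, as long as $I^j\le\iota$ and $I^j$ has grown at rate at least $\mu$, the increase in $x^j$ is at most $\beta\iota/\mu$. By the first inequality this growth continues. So $I^j$ reaches $\iota$ within time $\gamma L/\mu+O(1)$, unless we have already stopped.

By the second inequality, $I^j$ then stays at least $\iota$ while $x^j\le x_*$. Since $S^j+I^j$ decreases at rate $\gamma I^j$, the level $\bar x$ is reached within a further time $1/(\gamma\iota)$. Meanwhile $I^k\le e^{-\gamma L+\mu't}$ at time $t$ after the pause. Hence $\int Z^k\,dt=O(e^{-\gamma L(1-\mu'/\mu)})$, and the claim follows from~\eqref{eq:harm}.

\textbf{Step 3. Reversing the order.} Begin with a small constant $b>0$ for a short time. Since $0<\alpha^1_0<\alpha^2_0$, we obtain $x^1<x^2=:\omega$, with $\omega$ and $z_1-u^1$ as small as we wish.

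Next apply Step 2 with $j=1$, $\bar x=3\omega$ and $L$ large, so that $x^2<2\omega$. During this wave $I^1\le e^{-\gamma L}+3\omega$, so $\alpha^1\ge1/2$. By~\eqref{eq:harm}, $u^1$ falls by at most $6\bar U\omega$ and stays positive.

Finally apply Step 2 with $j=2$ and $\bar x=x_*$, taking $L$ large enough to keep $u^1>0$. By~\eqref{eq:harm}, $u^2\le z_2-\bar Ux_*/2<0$. Set $b=0$ from then on, which freezes $u$. This defines $\theta^*$.

As $T\to\infty$, $U_t\to\bar U$ uniformly on the bounded interval used above. For large $T$, the signs of $u_T$ at $z=0,z_1,z_2,2\bar U$ are therefore $-,+,-,+$. They persist for policies near $\theta^*$, which gives three MFNE.

\textbf{Step 4. The gap.} Let $p^*$ be the flow of an MFNE for $\theta^*$ with $u^*_0<z_1$. Take $\ell=|\theta-\theta^*_t|^2+|p-p^*_t|^2$ and $\Psi=0$, so that $\cV_{\rm det}=0$. By Proposition~\ref{prop:basic} and~\eqref{eq:bsde}, every plan of sufficiently small cost has $\theta$ near $\theta^*$ and $u_0<z_2$. But every such $\theta$ also has an MFNE with $u_0>z_2$.
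\end{proof}

\subsection{Waning Immunity}\label{sec:wane}
When $\eta>0$, an infected agent cares about future policy, because she may be reinfected. If all infected agents isolate completely, one new case reveals a deviation, and a threat can deter it for arbitrarily large $N$. Related failures of negligibility appear in~\cite{LP,DGG}. Here $\cV$ and $\cV^-_{N,0}$ are defined as before, with the additional transition from $\sR$ to $\sS$.

\begin{proposition}\label{prop:wane}
For every $\eta>0$ and $T>0$, there is a Lipschitz cost such that $\lim_{N\to\infty}\cV^-_{N,0}=0<\cV$.
\end{proposition}
\begin{proof}
Let $b_1=\min\{1,1/(2\beta cT)\}$, and choose $t_0\in(0,T]$ with $\beta^2cTt_0\le b_1$. A small $\kappa\in(0,b_1]$ is fixed below. The rule always has $a=\lambda^\sR=1$ and $v=0$.

It starts in a \emph{watch phase} with $b=\kappa$. This phase ends at the first infection, at time $t_0/2$, or when $I^N<\uI/2$, whichever comes first. If it ends with an infection, a \emph{punishment phase} with $b=b_1$ lasts until $t_0$. At all remaining times $b=0$. Once $b=0$, following the guidelines is an equilibrium, with value $U_t$ for the infected and $0$ for the others.

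\textbf{Step 1. Punishment.} We solve the dynamic programming equations for symmetric Markov values backward from $t_0$. Let $j^\sS$ be the jump in a susceptible agent's value when she is infected. Let $j^\sI$ be the jump in an infected agent's value when someone else is infected. The equilibrium conditions are
\begin{align*}
\alpha^\sS&=\operatorname{proj}_{[0,1]}\big(1-\tfrac12\beta I^N\alpha^\sI j^\sS\big),\\
\alpha^\sI&=\operatorname{proj}_{[0,1]}\big(b_1-\tfrac12\beta S^N\alpha^\sS j^\sI\big).
\end{align*}
By contraction, they have a unique, locally Lipschitz solution where $\beta^2|j^\sS j^\sI|<4$.

As long as the backward solution exists, it gives equilibrium values. Comparison with following the guidelines shows that all values lie in $[0,cT]$, and that those of the infected lie in $[U_t,U_t+\beta cTt_0]$. Thus $|j^\sS|\le cT$ and $\beta|j^\sI|\le b_1$, so $\beta^2|j^\sS j^\sI|\le1/2$. The solution therefore extends to $[0,t_0]$. It has $b_1/2\le\alpha^\sI\le3b_1/2$ and $\alpha^\sS\ge1/2$.

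Suppose punishment starts at $t\le t_0/2$ with $I^N\ge\uI/2$, and consider an infected agent. For large $N$, with probability at least $1/2$, at least $N\uI e^{-\gamma T}/4$ of the other infected agents remain infected until $t_0$. This event is independent of her own transition clocks. On it, her infection rate while susceptible is bounded below. So with probability bounded below she recovers, loses immunity and is reinfected before $3t_0/4$. Her value is thus at least $U_t+\delta$, where $\delta>0$ depends on neither $N$ nor $\kappa$.

\textbf{Step 2. The watch phase.} Let the infected choose $0$ and the others choose $1$. The others then pay $0$, which is optimal. An infected agent has value at most $U_t+\kappa^2T$, so $j^\sI\ge\delta/2$ for small $\kappa$. She minimizes $(\kappa-x)^2+x\beta S^Nj^\sI$ over $x\in[0,1]$. Since $S^N\ge S_0/2$ for large $N$, the minimizer is $0$ once $\kappa\le\beta S_0\delta/8$. By dynamic programming, these strategies form a Nash equilibrium.

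\textbf{Step 3. The cost.} Let $\theta^\circ_t=(1,\kappa\mathbf 1_{\{t\le t_0/2\}},1,0)$, $\Psi=0$ and
\[
\ell=|\theta-\theta^\circ_t|+|I-I_0e^{-\gamma t}|.
\]
No infection occurs in the equilibrium above, so $J^N\to0$ by the law of large numbers.

In any mean field plan, the infected follow the guideline, and $\alpha\ge(a-\beta cTb/2)^+$. For $t\ge t_0/2$ we obtain
\[
I_t-I_0e^{-\gamma t}\ge\beta\uS\,\uI e^{-\gamma T}\!\int_0^{t_0/2}\! b\,\big(a-\tfrac12\beta cTb\big)^+d\tau .
\]
The integrand is Lipschitz in $\theta$ and is at least $3\kappa/4$ at $\theta^\circ$. The two terms of the cost cannot both be small, so $\cV>0$.
\end{proof}

\section{Conclusions and Future Directions}\label{sec:con}
With permanent immunity, a principal who commits to feedback can enforce any plan in the model of~\cite{LD}, on any finite horizon. Optimizing jointly over policies, lotteries and equilibria then gives the limit of the finite-population problem, however the agents select their equilibrium. The budget supplies all the information she needs.

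Several questions remain. First, our gain $K$ and constants grow rapidly with $T$, and practical use would need sharper bounds. Second, we do not know whether unique implementation in the mean field game is always possible when $\eta>0$; Proposition~\ref{prop:wane} concerns only the finite-population limit. Third, we have not determined whether lotteries strictly help for the quadratic costs of~\cite{LD}, that is, whether $\cV<\cV_{\rm det}$.

\onecolumn
\appendices
\section{Proof of Lemma~\ref{lem:N}}
We compare each susceptible agent with a fictitious one who sees the whole history but affects nobody. Deviations are evaluated by a change of measure, as in~\cite{La}. A bound on a sum of squares then shows that few agents can be influential, in the spirit of~\cite{FLP}.

\textbf{Step 1. Existence.} Let infected and recovered agents follow the guidelines. This is optimal whatever the others do, because $\eta=0$. A history $H$ is a list of dated events, containing at most $2N$ transitions and a bounded number of signals. We define values $u^i(t,H)$ for the agents susceptible in $H$ by downward induction on the length of $H$. Between the last event of $H$ and the next signal date, or $T$ if there is none, solve
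\[
-\dot u^i=h\big(a,\beta bI^N(U-u^i)\big)-vu^i+\sum_e k_e\big[u^i\big(t,H\oplus(t,e)\big)-u^i\big].
\]
Here $e$ ranges over the possible transitions of agents other than $i$, and $H\oplus(t,e)$ is $H$ with that transition appended. The rate $k_e$ is computed with each susceptible agent $j$ using the minimizer in $h(a,\beta bI^N(U-u^j))$. The terminal value is $0$ at $T$. At a signal date it is the conditional mean of the values after the signal.

The rates are bounded and Lipschitz in $(u^j)_j$. The system is therefore locally Lipschitz with linear growth, and it has a unique bounded solution, measurable in $H$. For each $i$ it is the dynamic programming equation against the strategies of the others. These strategies thus form a Nash equilibrium.

\textbf{Step 2. Infected agents.} Fix an $\eps$-Nash equilibrium. All expectations below refer to its law. Agent $i$ may keep her strategy while susceptible and follow the guidelines afterwards. This changes neither her expected cost while susceptible nor her expected time in $\sI$. Hence $\E\int_0^T\mathbf 1_{\{X^i_t=\sI\}}(\alpha^i_t-b_t)^2dt\le\eps$. Jensen's inequality gives
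\begin{equation}\label{eq:Zerr}
\|Z^N-bI^N\|^2\le\eps .
\end{equation}

\textbf{Step 3. Susceptible agents.} Let $w$ solve~\eqref{eq:bsde} with data $(\theta^N,Z^N)$ in the filtration of the game, and let $M$ be its martingale part. Put
\[
\alpha'_t=\big(a_t-\tfrac12\beta Z^N_t(U_t-w_{t-})\big)^+ .
\]
We choose a version of $\alpha'$ that is a predictable function of the history, so that any agent can use it.

Fix an initially susceptible agent $i$, with exit time $T_i$ from $\sS$. Set
\[
\chi^i_t=\mathbf 1_{\{t<T_i\}},\qquad \zeta_i=(M_{T_i}-M_{T_i-})\mathbf 1_{\{T_i\le T\}}.
\]
Suppose she uses $\tilde\alpha$ until $T_i$ and follows the guidelines afterwards. While she is susceptible, her action enters only her own infection rate. In the likelihood of a history on $[0,t]$ with $T_i>t$, only her survival factor changes. On such histories, the new law has density
\[
\mathcal E_t=\exp\int_0^t\chi^i\beta Z^N(\alpha^i-\tilde\alpha)\,d\tau
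\]
with respect to the equilibrium law. Her cost is therefore
\[
J_i(\tilde\alpha)=\E\int_0^T\chi^i\mathcal E\,\big[(a-\tilde\alpha)^2+\beta Z^N\tilde\alpha\,U\big]dt .
\]
The process $\chi^i\mathcal E$ is bounded, has finite variation, and has drift $-(\beta Z^N\tilde\alpha+v)\chi^i\mathcal E$. Its covariation with $w$ over $[0,T]$ is $-\mathcal E_T\zeta_i$. Apply the product rule to $\chi^i\mathcal Ew$ and use $w_T=0$. This gives
\[
J_i(\tilde\alpha)=\E w_0+\E\int_0^T\chi^i\mathcal E\,\Big[(a-\tilde\alpha)^2+\tilde\alpha\beta Z^N(U-w)-h\big(a,\beta Z^N(U-w)\big)\Big]dt-\E[\mathcal E_T\zeta_i].
\]
For $\tilde\alpha=\alpha^i$ we have $\mathcal E=1$, and the bracket is at least $(\alpha^i-\alpha')^2$ by~\eqref{eq:regret}. Her equilibrium cost is at least $J_i(\alpha^i)$. For $\tilde\alpha=\alpha'$ the bracket vanishes.

Let $Q_i=\E\int_0^T\chi^i(\alpha^i-\alpha')^2dt$, and let $\mathcal E$ now correspond to $\tilde\alpha=\alpha'$. We have $|1-\mathcal E_T|\le\beta e^{\beta T}\int_0^T\chi^i|\alpha^i-\alpha'|\,dt$. The $\eps$-Nash property yields
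\[
Q_i\le\eps+\E\big[(1-\mathcal E_T)\zeta_i\big]\le\eps+C\sqrt{Q_i}\,\sqrt{\E\zeta_i^2},
\qquad\text{so}\qquad Q_i\le2\eps+C\,\E\zeta_i^2 .
\]
Almost surely no two agents move at the same time. Hence $\sum_i\E\zeta_i^2$ is at most the expected quadratic variation of the bounded martingale $M$, which is at most $C$. Summing over the initially susceptible agents gives
\begin{equation}\label{eq:Q}
\frac1N\sum_iQ_i\le2\eps+\frac CN .
\end{equation}

\textbf{Step 4. The flow and the defect.} The process $p^N$ satisfies~\eqref{eq:flow} for the profile $(\theta^N,\alpha')$ up to three errors. The initial error is $O(N^{-1/2})$. The martingale error has $\|\cdot\|_*$ norm at most $CN^{-1/2}$ by Doob's inequality, since there are at most $2N$ jumps, each of size $O(1/N)$. The drift error is at most
\[
C\Big(|Z^N-bI^N|+\frac1N\sum_i\chi^i|\alpha^i-\alpha'|\Big),
\]
whose norm is at most $Ce_N$ by~\eqref{eq:Zerr} and~\eqref{eq:Q}. Gr\"onwall's inequality gives $\|p'-p^N\|_*\le Ce_N$, and hence $\|Z^N-bI'\|\le Ce_N$. Since $\alpha'$ is the best response to $(\theta^N,Z^N)$, Proposition~\ref{prop:basic} gives $d(\theta^N,\alpha')\le Ce_N$. \hfill$\square$

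\end{document}
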